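\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CoVaR}{\operatorname{CoVaR}}

\title{Filtering to Asymptotic Independence:\\ Identification of Shocks and Dynamic CoVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic forecasts of conditional value-at-risk (CoVaR) are built from the residuals of a multivariate volatility filter, and these residuals are defined only up to a rotation. We prove that asymptotic independence of heavy-tailed shocks determines the rotation. The result is a Darmois--Skitovich theorem in which independence is replaced by a bound on joint exceedances. It requires neither regular variation nor comparable tails, and for each of three degrees of asymptotic independence it gives the sharp threshold on how heavy the shocks must be. An estimator of the rotation without tuning parameters attains the minimax rate in every entry. We then construct CoVaR forecasts that are asymptotically normal, simultaneously over the correlations at which institution and system share a shock, except in a window whose width is shown to be optimal. In the bivariate case the square root of the covariance matrix may be unknown. Rescaling the CoVaR of the residuals, in contrast, can be wrong by a power of the risk level.
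\end{abstract}

\section{Introduction}

Supervisors of the financial system need to know how large the losses of the market can be on a day when one institution is in distress. A standard summary is the CoVaR of \cite{AB}, which we use in the form given by \cite{GE}. Let $X$ and $Y$ be the continuously distributed losses of the institution and the system, and let $\VaR_X(p)$ be the $(1-p)$-quantile of $X$. Then
\[
\CoVaR_{Y\mid X}(p)=\inf\{y:\ \PP(X>\VaR_X(p),\,Y>y)\le p^2\}.
\]

An event of probability $p^2$ is rarely observed, so estimation relies on extrapolation. \cite{NZ} and \cite{NZZ} treat asymptotically dependent pairs. \cite{WLL} and \cite{Zhong} treat asymptotically independent pairs under the condition of \cite{LT},
\begin{equation}\label{LT}
p^{-1/\eta}\,\PP\big(X>\VaR_X(px),\,Y>\VaR_Y(py)\big)\to c(x,y),\qquad p\to0,
\end{equation}
with $1/2<\eta<1$.

In practice these estimators are applied after filtering. The vector of daily losses is written as
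\begin{equation}\label{model}
\mathbf X_t=\mu_t+\Sigma_t^{1/2}R_t,
\end{equation}
where the conditional covariance matrix $\Sigma_t$ follows, for instance, the DCC model of \cite{Engle}. \cite{WLL} observe that removing the correlation weakens extremal dependence: for eleven of fifteen US institutions, asymptotic independence of the two residuals is not rejected. They then forecast CoVaR by
\begin{equation}\label{plug}
\mu_{t,Y}+\sigma_{t,Y}\CoVaR_{R_{2}\mid R_{1}}(p),
\end{equation}
where $R_1$ and $R_2$ are the residuals of the institution and the system. Their theorems concern independent observations and do not cover this step.

Their observation raises two questions. First, every rotation of $R_t$ is also uncorrelated, and the square root in (\ref{model}) is a convention, although it enters the CoVaR forecast \citep{DH}. Does asymptotic independence single out one set of shocks, and how accurately can they be recovered? Second, what is the right forecast when the shocks are asymptotically independent?

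For independent shocks the first question has a classical answer. By the theorem of \cite{Darmois} and \cite{Skit}, the rotation is identified when at most one shock is Gaussian \citep{Comon}, and \cite{HHM} apply this to multivariate GARCH models. Independence, however, excludes even a common volatility factor \citep{MPQ}. \cite{MZ} replace it by exact restrictions on higher moments or cumulants. In extreme value theory it is well known that a factor model with regularly varying factors of a common index has a discrete spectral measure whose atoms reveal the loadings; see \cite{EKS}, \cite{JW} and \cite{ADS}. Tail probabilities and CoVaR of linear transformations under hidden regular variation are studied by \cite{DFK} and \cite{DF}. To our knowledge, neither the extent of identification by asymptotic independence nor the optimal rate of estimation has been determined.

This paper answers both questions. We show that under the Ledford--Tawn bound, in all quadrants, every shock without a stretched exponential moment is identified, whatever the tails of the other shocks. This threshold is sharp, and there are analogous thresholds for a weaker and a stronger form of asymptotic independence. For shocks with extreme value indices $\gamma_i\ge\gamma_j$, the minimax rate for the rotation in their plane is $n^{-(\gamma_i-\eta\gamma_j)}$. For a common index $\gamma$, the same rate $n^{-(1-\eta)\gamma}$ is the width of the window of exposures in which CoVaR cannot be extrapolated consistently.

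Section \ref{sec2} contains the results on identification and estimation. Section \ref{sec3} applies them to dynamic CoVaR, and Section \ref{sec4} gives the proofs. The paper is theoretical and reports no numerical study.

\section{Main results}\label{sec2}

\subsection{Probabilistic framework}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1,\dots,e_d$ for the standard basis, and $z^{(2)}$ for the second largest of $|z_1|,\dots,|z_d|$. For a random vector $Z$ in $\mathbb R^d$, put $\bar F_j(x)=\PP(|Z_j|>x)$ and
\[
\omega_Z(p)=\sup\big\{\PP(|Z_i|>x,\,|Z_j|>y):\ i\ne j,\ \bar F_i(x)\le p,\ \bar F_j(y)\le p\big\}.
\]
We consider three degrees of asymptotic independence, in increasing order of strength.
\begin{itemize}
\item[(AI1)] $\omega_Z(p)=o(p)$ as $p\to0$.
\item[(AI2)] $\omega_Z(p)=O(p^{1/\eta})$ for some $\eta\in(0,1)$.
\item[(AI3)] For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all index sets $J$ and all thresholds,
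\[
\PP(|Z_j|>x_j\text{ for all }j\in J)\le C_\epsilon\prod_{j\in J}\bar F_j(x_j)^{1-\epsilon}.
\]
\end{itemize}
Condition (AI1) is pairwise asymptotic independence of the absolute values. Condition (AI2) holds if (\ref{LT}) holds with a coefficient below one for all pairs $(\pm Z_i,\pm Z_j)$. Condition (AI3) holds, for example, if the copula density is bounded. None of them requires a regularly varying tail or restricts the centre of the distribution.

With them we pair three degrees of heaviness of a random variable $\xi$, in decreasing order of strength.
\begin{itemize}
\item[(H1)] $\EE|\xi|^r=\infty$ for some $r>0$.
\item[(H2)] $\EE\exp(|\xi|^\tau)=\infty$ for all $\tau>0$.
\item[(H3)] $\EE\exp(|\xi|^\tau)=\infty$ for some $\tau\in(0,2)$.
\end{itemize}
The Student, lognormal and Laplace laws are examples of (H1), (H2) and (H3), respectively.

\subsection{Identification}

\begin{theorem}\label{thm1}
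Let $\ell\in\{1,2,3\}$ and let $B$ be an orthogonal matrix. Suppose that $Z$ and $BZ$ both satisfy (AI$\ell$). If $Z_j$ satisfies (H$\ell$), then the $j$th column of $B$ has a single nonzero entry, and $Z_j$ or $-Z_j$ is a coordinate of $BZ$. In particular, if at least $d-1$ coordinates of $Z$ satisfy (H$\ell$), then $B$ is a signed permutation matrix.
\end{theorem}

For example, let $Z=\sigma\varepsilon$, where the $\varepsilon_j$ are independent Student variables with $\nu$ degrees of freedom, and $\sigma>0$ is an independent common volatility with $\EE\sigma^{2\nu}<\infty$. Conditioning on $\sigma$ gives (AI2) with $\eta=1/2$, so these dependent shocks are identified.

A spherical vector has the same law after every rotation. The next result therefore shows that the thresholds cannot be lowered.

\begin{proposition}\label{prop1}
Let $\ell\in\{1,2\}$ and let $\xi$ be any random variable that fails (H$\ell$). There is a spherical vector $Z$ that satisfies (AI$\ell$) and has $\PP(|Z_1|>x)\ge\PP(|\xi|>x)$ for all large $x$.
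\end{proposition}

For $\ell=3$, the standard Gaussian vector shows that $\tau=2$ cannot be allowed in (H3).

Theorem \ref{thm1} removes the ambiguity in (\ref{model}), even when two square roots differ by a rotation that changes daily. Let $\mathcal F_t$ be the information available on day $t$.

\begin{corollary}\label{cor1}
Suppose that $\mathbf X_t-\mu_t=A_tZ_t=A_t'Z_t'$, where $A_t$ and $A_t'$ are invertible and $\mathcal F_{t-1}$-measurable, with $A_tA_t^\top=A_t'A_t'^\top$. Let $Z_t$ be independent of $\mathcal F_{t-1}$ and satisfy (AI$\ell$), with at least $d-1$ coordinates satisfying (H$\ell$). If the conditional law of $Z_t'$ given $\mathcal F_{t-1}$ almost surely satisfies (AI$\ell$), then $A_t$ and $A_t'$ agree almost surely up to the order and signs of their columns. For $d=2$ it suffices that the unconditional law of $Z_t'$ satisfies (AI$\ell$).
\end{corollary}

\subsection{Estimation}

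Suppose now that (\ref{model}) holds with $R_t=OZ_t$, where $O$ is an unknown orthogonal matrix and the shocks $Z_t$ are identically distributed and independent of $\mathcal F_{t-1}$. The specification of \cite{WLL} is $O=I$. Rotations that vary over time are treated in Section \ref{secroot}.

Let $\widehat R_1,\dots,\widehat R_n$ be the fitted residuals. Starting from $V_0=\{0\}$, repeat the following for $r=1,\dots,d$.
\begin{enumerate}
\item Choose the day $t_r$ for which $\widehat R_{t_r}$ is farthest from the subspace $V_{r-1}$.
\item Let $\widehat u_r$ be the normalized projection of $\widehat R_{t_r}$ on $V_{r-1}^\perp$, and let $V_r$ be the span of $\widehat u_1,\dots,\widehat u_r$.
\end{enumerate}
The estimator is $\widehat O=(\widehat u_1,\dots,\widehat u_d)$. It takes $O(nd^2)$ operations and uses no knowledge of the tails or of $\eta$. The algorithm itself is the pivoted QR decomposition of \cite{BG}. \cite{GV} analyse its stability in separable matrix factorization.

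\subsection{Consistency and minimax rates}

Assumption \ref{a1} describes the shocks through envelopes $U_j$ of their tail quantile functions, ordered from heaviest to lightest. Assumption \ref{a2} concerns the filter.

\begin{assumption}\label{a1}
Let $0<\eta<1$. The functions $U_1,\dots,U_d$ are nondecreasing on $[1,\infty)$ with $U_j(1)=1$. For $i<j$ the ratio $U_j/U_i$ is nonincreasing, and for every $j$ the ratio $U_j(s^\eta)/U_j(s)$ decreases to zero. For some $C_0$ and $\bar\gamma<1/2$, we have $U_j(\lambda s)\le C_0\lambda^{\bar\gamma}U_j(s)$ for all $\lambda,s\ge1$.

The law of the shocks belongs to the class $\mathcal P$ of laws with a density, mean zero and identity covariance matrix such that, for a given constant $C$, all $s\ge1$ and all $i\ne j$,
\begin{gather}
\PP\big(|Z_j|>U_j(s)/C\big)\ge\frac1{Cs},\qquad \PP\big(|Z_j|>CU_j(s)\big)\le\frac Cs,\label{marg}\\
\PP\big(|Z_i|>CU_i(s),\ |Z_j|>CU_j(s)\big)\le Cs^{-1/\eta}.\label{joint}
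\end{gather}
\end{assumption}

\begin{assumption}\label{a2}
$\max_{t\le n}\|\widehat R_t-R_t\|=O_\PP(1)$.
\end{assumption}

Conditions (\ref{marg}) and (\ref{joint}) hold for some $C$ if (AI2) holds and the $(1-1/s)$-quantile of $|Z_j|$ is of exact order $U_j(s)$. Assumption \ref{a2} holds if $\max_t\|\widehat R_t-R_t\|/(1+\|R_t\|)=O_\PP(n^{-\bar\gamma})$, which is slower than the parametric rate. We do not verify it for a particular volatility model.

For orthogonal $\widetilde O$, there is at most one signed permutation matrix $\Pi$ with $\|\widetilde O\Pi-O\|\le1/4$. Define the loss $L_{ij}(\widetilde O,O)=|(O^\top\widetilde O\Pi)_{ij}|$ if $\Pi$ exists, and $L_{ij}(\widetilde O,O)=1$ otherwise. Put
\[
r_{ij}(n)=r_{ji}(n)=\frac{U_j(n^\eta)}{U_i(n)},\qquad i<j.
\]

\begin{theorem}\label{thm2}
Let $i\ne j$.

(i) Under Assumptions \ref{a1} and \ref{a2}, $L_{ij}(\widehat O,O)=O_\PP(r_{ij}(n))$. The bound is uniform over $O$ and $\mathcal P$ if Assumption \ref{a2} holds uniformly.

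(ii) If $C$ is sufficiently large, there is $\kappa>0$ such that, for all large $n$,
\[
\inf_{\widetilde O}\ \sup_{O,\,\mathcal P}\ \PP\big(L_{ij}(\widetilde O,O)\ge\kappa\,r_{ij}(n)\big)\ge\frac13,
\]
where the infimum is over all orthogonal estimators based on $R_1,\dots,R_n$.
\end{theorem}

For $U_j(s)=s^{\gamma_j}$ and $i<j$ the rate is $n^{-(\gamma_i-\eta\gamma_j)}$, so unequal tails make the problem easier. For lognormal tails with a common parameter $\sigma$ it is $\exp\{-\sigma(1-\sqrt\eta)\sqrt{2\log n}\}$. These rates are slower than $n^{-1/2}$, and part (ii) shows that this is the cost of assuming only asymptotic independence.

\subsection{Extensions}

Orthogonality in Theorem \ref{thm1} serves only to remove a recursive ambiguity.

\begin{proposition}\label{prop2}
Let $\ell\in\{1,2\}$ and let $B$ be invertible. Suppose that $Z$ and $BZ$ satisfy (AI$\ell$), and that at least $d-1$ coordinates of $Z$ satisfy (H$\ell$). Then $B$ is triangular after a permutation of its rows and a permutation of its columns.
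\end{proposition}

This ambiguity can occur. If $Z_1$ and $Z_2$ are independent Student variables with $\nu_1<\nu_2$ degrees of freedom, then $(Z_1+Z_2,Z_2)$ has $\omega(p)=O(p^2+p^{\nu_2/\nu_1})$.

\section{Application to dynamic CoVaR}\label{sec3}

\subsection{The order of CoVaR}

Let $X$ and $Y$ be two coordinates of $\mathbf X_{n+1}$. Let $a$ and $b$ be the corresponding rows of $\Sigma_{n+1}^{1/2}$, scaled to unit length, so that $a\cdot b$ is the conditional correlation. The conditional CoVaR equals $\mu_{n+1,Y}+\sigma_{n+1,Y}\CoVaR_{a,b}(p)$, where
\[
\CoVaR_{a,b}(p)=\CoVaR_{b\cdot R\mid a\cdot R}(p),\qquad R=OZ.
\]
We call the elements of $\mathcal U=\{\pm Oe_1,\dots,\pm Oe_d\}$ the axes. For an axis $u$, the variable $u\cdot R$ is a signed shock. In this section the shocks have a common extreme value index.

\begin{assumption}\label{a3}
Assumption \ref{a1} holds with $1/2\le\eta<1$ and $U_j(s)=s^\gamma$, where $0<\gamma<1/2$. There are constants $c_u\ge0$ and $0<\beta\le(1-\eta)\gamma/2$ such that
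\[
\big|\PP(u\cdot R>s^\gamma)-c_u/s\big|\le Cs^{-1-\beta},\qquad s\ge1,\ u\in\mathcal U.
\]
\end{assumption}

The upper bound on $\beta$ excludes no model, because $\beta$ can be decreased. Define
\[
\Psi(a,b)=\sum_{u\in\mathcal U:\ a\cdot u>0}c_u\,(b\cdot u)_+^{1/\gamma},\qquad \Delta(a)=\min_{u\in\mathcal U}|a\cdot u|.
\]
Thus $\Psi$ collects the shocks that cause losses to both parties, and $\Delta$ is the institution's smallest exposure to a shock. The following first-order formulas are of the type found in \cite{DFK} and \cite{DF}. Lemma \ref{lem2} gives the uniform version needed for estimation.

\begin{proposition}\label{prop3}
Let Assumption \ref{a3} hold, fix $a$ and $b$, and let $p\to0$.

(i) If $\Delta(a)>0$ and $\Psi(a,b)>0$, then $\CoVaR_{a,b}(p)\sim(\Psi(a,b)/p^2)^\gamma$.

(ii) Let $d=2$ and $a\ne\pm b$, and suppose that the cone $\{r:a\cdot r\ge0,\ b\cdot r\ge0\}$ contains no axis. Choose the signs of the shocks so that the cone lies between $Oe_1$ and $Oe_2$. Suppose that $c_u>0$ for these two axes, and that $(Z_1,Z_2)$ satisfies (\ref{LT}) with $\eta>1/2$. Then $y^{1/(\eta\gamma)}\PP(R/y\in\cdot)$ converges vaguely to a measure $\nu$ on the open quadrant between these axes, as $y\to\infty$. If $\nu(a\cdot r=0)=0$ and $\nu_{a,b}=\nu(a\cdot r>0,\ b\cdot r>1)>0$, then
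\[
\CoVaR_{a,b}(p)\sim(\nu_{a,b}/p^2)^{\eta\gamma}\sim\VaR_{(b\cdot R)\mathbf 1\{a\cdot R>0\}}(p^2).
\]
\end{proposition}

To compare this with (\ref{plug}), take $d=2$, $O=I$ and the symmetric square root, with $c_{e_1},c_{e_2}>0$. The off-diagonal entry of $\Sigma^{1/2}$ has the sign of the correlation $\rho$. Part (i) therefore applies when $\rho>0$, and the cone contains no axis when $\rho<0$. When $\rho=0$, Lemmas 1 and 2 of \cite{WLL} show under their assumptions that CoVaR is the VaR of $Z_2$ at a level of exact order $p^{3-1/\eta}$. Under the respective conditions,
\[
\CoVaR_{a,b}(p)\asymp
\begin{cases}
p^{-2\gamma},&\rho>0,\\
p^{-(3-1/\eta)\gamma},&\rho=0,\\
p^{-2\eta\gamma},&\rho<0.
\end{cases}
\]
For $1/2<\eta<1$ we have $2\eta<3-1/\eta<2$. Formula (\ref{plug}) uses the middle order on every day. At a positive correlation its ratio to the true CoVaR is of order $p^{(1/\eta-1)\gamma}$ and tends to zero, even when the filter and the law of the shocks are known.

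\subsection{Estimation and asymptotic normality}

Part (ii) of Proposition \ref{prop3} reduces the case without a shared shock to a univariate quantile. We now estimate CoVaR when there is a shared shock.

Let $\widehat\varrho_1\ge\dots\ge\widehat\varrho_n$ be the ordered norms of the residuals, and let $\widehat\gamma=k^{-1}\sum_{i\le k}\log(\widehat\varrho_i/\widehat\varrho_{k+1})$ be the estimator of \cite{Hill}. Assign each of the $k$ residuals of largest norm to the nearest of the estimated axes $\pm\widehat u_1,\dots,\pm\widehat u_d$. Let $N_{\widehat u}$ be the number assigned to $\widehat u$. Extrapolating as in \cite{Weissman}, set
\begin{equation}\label{est}
\widehat{\CoVaR}_{a,b}(p)=\widehat\varrho_{k+1}\Big(\frac1{np^2}\sum_{\widehat u:\ a\cdot\widehat u>0}N_{\widehat u}\,(b\cdot\widehat u)_+^{1/\widehat\gamma}\Big)^{\widehat\gamma}.
\end{equation}
Write $\varepsilon_n=n^{-(1-\eta)\gamma}$ and $\lambda_n=\log(k/(np^2))$. For a fixed $\psi_0>0$ and a sequence $\Delta_n>0$, let
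\[
\mathcal D_n=\{(a,b):\ \|a\|=\|b\|=1,\ \Psi(a,b)\ge\psi_0,\ \Delta(a)\ge\Delta_n\}.
\]

\begin{assumption}\label{a4}
As $n\to\infty$, we have $k\to\infty$, $\sqrt k\,(k/n)^\beta\to0$, $np^2\to0$ and $\lambda_n/\sqrt k\to0$.
\end{assumption}

\begin{theorem}\label{thm3}
Let Assumptions \ref{a2} to \ref{a4} hold, and let $\Delta_n/\varepsilon_n\to\infty$. Then $\sqrt k(\widehat\gamma-\gamma)\stackrel d\to\mathcal N(0,\gamma^2)$ and
\begin{equation}\label{expansion}
\sup_{(a,b)\in\mathcal D_n}\left|\log\frac{\widehat{\CoVaR}_{a,b}(p)}{\CoVaR_{a,b}(p)}-(\widehat\gamma-\gamma)\lambda_n\right|=O_\PP(k^{-1/2})+o\big((np^2)^{1/\eta-1}\big).
\end{equation}
In particular, the ratio tends to one in probability, uniformly on $\mathcal D_n$. If moreover $\sqrt k\,(np^2)^{1/\eta-1}=O(1)$, then for any, possibly data-dependent, $(a,b)\in\mathcal D_n$,
\[
\frac{\sqrt k}{\lambda_n}\left(\frac{\widehat{\CoVaR}_{a,b}(p)}{\CoVaR_{a,b}(p)}-1\right)\stackrel d\to\mathcal N(0,\gamma^2).
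\]
The model may change with $n$, as long as $\gamma$, $\eta$, $\beta$ and $C$ are fixed.
\end{theorem}

All conditions on $k$ and $p$ hold for $p=1/n$ and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<2\beta/(1+2\beta)$. The leading error does not depend on $(a,b)$, so the resulting confidence intervals are simultaneous over $\mathcal D_n$. In the example after Proposition \ref{prop3}, with fixed volatilities and $\psi_0$ small, the theorem covers all positive correlations of larger order than $\varepsilon_n$. It uses no model for the function $c$ in (\ref{LT}).

The window excluded from $\mathcal D_n$ cannot be narrowed.

\begin{theorem}\label{thm4}
Let $d=2$, $np^2\to0$ and $\Delta_n=O(\varepsilon_n)$. Let $C$ be sufficiently large and $\psi_0$ sufficiently small. There are two sequences of models satisfying Assumption \ref{a3}, with probabilities $\PP_0$ and $\PP_1$, and pairs $(a_n,b)$ that belong to $\mathcal D_n$ in both, such that every positive estimator $\widetilde C_n$ based on $R_1,\dots,R_n$ satisfies
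\[
\liminf_{n\to\infty}\ \max_{h=0,1}\ \PP_h\left(\left|\log\frac{\widetilde C_n}{\CoVaR_{a_n,b}(p)}\right|>\frac\gamma4\right)>0.
\]
\end{theorem}

\subsection{An unknown square root}\label{secroot}

Two square roots of $\Sigma_t$ generally differ by a rotation that depends on $\Sigma_t$. In the bivariate case this does not change the rates. Identify $\mathbb R^2$ with $\mathbb C$, and replace $R_t=OZ_t$ by
\begin{equation}\label{state}
R_t=e^{\mathrm i\vartheta(S_t)}Z_t.
\end{equation}
Here $\vartheta$ is an unknown Lipschitz function, and $(S_t)$ is a stationary process in $[0,1]^2$ with $S_t$ measurable with respect to $\mathcal F_{t-1}$. A natural state is
\[
S_t=\Big(\frac{\arccos\rho_t}{\pi},\ \frac{\sigma_{t,X}}{\sigma_{t,X}+\sigma_{t,Y}}\Big).
\]
We assume neither mixing nor a density for the states. In this subsection $R_t$ and $S_t$ are treated as observed, and $\mathcal U$, $\mathcal D_n$ and $\CoVaR_{a,b}$ refer to the rotation on day $n+1$.

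Divide $[0,1]^2$ into $\lceil n^{1/4}\rceil^2$ equal squares, and put $n_1=\lfloor\sqrt n/\log n\rfloor$. For a state $s$, let $\widehat m(s)$ be the average of $(R_t/|R_t|)^4\mathbf 1\{|R_t|>\log n\}$ over the first $n_1$ visits to the square containing $s$. Let $t^*$ be the day of largest norm. The estimated axes are the four fourth roots, scaled to unit length, of
\begin{equation}\label{transport}
\Big(\frac{R_{t^*}}{|R_{t^*}|}\Big)^4\,\frac{\widehat m(S_{n+1})}{\widehat m(S_{t^*})}.
\end{equation}
The largest residual locates the axes in one state, and moderately large residuals carry this information to the current state.

For the counts, use a coarser division into $g_n^2$ equal squares, where $g_n=\lceil\lambda_n^{1/4}\rceil$, and put $n_2=\lfloor n/g_n^3\rfloor$. Among the $k$ residuals of largest norm, keep those that occur in the first $n_2$ visits to the coarse square containing $S_{n+1}$. Let $N_{\widehat u}$ be $n/n_2$ times the number of these that are nearest to $\widehat u$. If a required square has too few visits, the estimators are defined arbitrarily.

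\begin{theorem}\label{thm5}
In model (\ref{state}), let the law of the shocks satisfy Assumption \ref{a3}, let Assumption \ref{a4} hold, and let $\Delta_n/\varepsilon_n\to\infty$. Then the estimated axes have error $O_\PP(\varepsilon_n)$, and (\ref{expansion}) holds with $o_\PP(\lambda_n/\sqrt k)$ in place of $O_\PP(k^{-1/2})$. The consistency and asymptotic normality statements of Theorem \ref{thm3} therefore remain valid.
\end{theorem}

\section{Proofs}\label{sec4}

\subsection{Identification}

The proof of Theorem \ref{thm1} derives a recursion for the tail of the norm and iterates it, in the spirit of \cite{Fernique}.

\begin{proof}[Proof of Theorem \ref{thm1}]
If a column of $B$ has a single nonzero entry, then by orthogonality so has the row of that entry. Delete all such columns and rows. The remaining matrix is orthogonal and maps a subvector of $Z$ to a subvector of $BZ$, and both subvectors inherit (AI$\ell$). It is therefore enough to prove the following: if no column of $B$ has a single nonzero entry, then $\|Z\|$ fails (H$\ell$).

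Put $H(x)=\PP(\|Z\|>x)$ and $\Lambda=-\log H$. We may assume that $H>0$ everywhere, since a bounded variable fails (H$\ell$). The continuous function $u\mapsto\max\{u^{(2)},(Bu)^{(2)}\}$ has no zero on the unit sphere, so it exceeds some $\delta\in(0,1)$. Hence
\begin{equation}\label{key}
H(x)\le\sum_{W\in\{Z,BZ\}}\PP\big(\|Z\|>x,\ W^{(2)}>\delta\|Z\|\big).
\end{equation}
Every coordinate of $Z$ and of $BZ$ has its tail bounded by $H$. It follows that
\begin{equation}\label{key2}
H(x)\le d^2\big\{\omega_Z(H(\delta x))+\omega_{BZ}(H(\delta x))\big\}.
\end{equation}

\emph{Case $\ell=1$.} By (\ref{key2}), for every $r>0$ we have $H(x)\le\delta^rH(\delta x)$ for all large $x$. Iteration gives $H(x)=O(x^{-r})$, so all moments of $\|Z\|$ are finite.

\emph{Case $\ell=2$.} Let $\eta<1$ serve for both vectors, and fix $1<\lambda<1/\eta$. By (\ref{key2}), $\Lambda(x)\ge\lambda\Lambda(\delta x)$ for all large $x$. Iteration gives $\Lambda(x)\ge\kappa x^\tau$ for large $x$, with $\kappa>0$ and $\tau=\log\lambda/\log(1/\delta)$. Thus $\EE\exp(\|Z\|^{\tau/2})<\infty$.

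\emph{Case $\ell=3$.} Fix $\tau\in(0,2)$. A unit vector $u$ with $u^{(2)}\ge\delta$ has $\sum_j|u_j|^\tau>\sum_ju_j^2=1$. Shrinking $(|u_1|,\dots,|u_d|)$ slightly gives $\alpha\in[0,1)^d$ with $\sum_j\alpha_j^\tau>1$. The set of $v$ such that $|v_j|>\alpha_j$ whenever $\alpha_j>0$ is an open neighbourhood of $u$. By compactness, the neighbourhoods belonging to a finite set $\mathcal A$ of such vectors $\alpha$ cover all these $u$. Put $\lambda=\min_{\alpha\in\mathcal A}\sum_j\alpha_j^\tau>1$.

On the event in (\ref{key}) we have $\|W\|=\|Z\|>x$. So for some $\alpha\in\mathcal A$, $|W_j|>\alpha_jx$ whenever $\alpha_j>0$. By (AI3),
\[
H(x)\le2|\mathcal A|\,C_\epsilon\exp\Big\{-(1-\epsilon)\min_{\alpha\in\mathcal A}\sum_{j:\alpha_j>0}\Lambda(\alpha_jx)\Big\}.
\]
Choose $\epsilon$ with $1-\epsilon>1/\lambda$. Since $\Lambda\to\infty$, there is $x_0$ such that
\begin{equation}\label{rec}
\Lambda(x)\ge\lambda^{-1}\min_{\alpha\in\mathcal A}\sum_{j:\alpha_j>0}\Lambda(\alpha_jx),\qquad x\ge x_0.
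\end{equation}
Let $\alpha_-$ and $\alpha_+<1$ be the smallest and largest positive entries occurring in $\mathcal A$. Enlarge $x_0$ so that $\kappa=\Lambda(\alpha_-x_0)/x_0^\tau>0$. Then $\Lambda(x)\ge\kappa x^\tau$ on $[\alpha_-x_0,x_0]$. If this inequality holds on $[\alpha_-x_0,x_1]$ with $x_1\ge x_0$, then (\ref{rec}) extends it to $[\alpha_-x_0,x_1/\alpha_+]$. It therefore holds for all large $x$. As $\tau<2$ was arbitrary, $\|Z\|$ fails (H3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The matrix $B_t=A_t'^{-1}A_t$ is orthogonal, and $Z_t'=B_tZ_t$. The first claim follows by applying Theorem \ref{thm1} conditionally on $\mathcal F_{t-1}$.

Let $d=2$, and suppose that with positive probability $B_t$ is not a signed permutation matrix. For some $\delta>0$, the event $E$ that $\max\{u^{(2)},(B_tu)^{(2)}\}>\delta$ for all unit vectors $u$ then has positive probability. This event is independent of $Z_t$. Hence (\ref{key}) holds for the unconditional laws with $\PP(E)H(x)$ on the left. The constant factor does not affect any of the three iterations. So no coordinate of $Z_t$ satisfies (H$\ell$), a contradiction.
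\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
We use the familiar fact that spherical laws with rapidly decreasing tails are asymptotically independent; see \cite{Hashorva}. Let $Z$ be spherical with $\PP(\|Z\|>x)=G(x)>0$. There is $\kappa>0$, depending only on $d$, such that for $0<x\le y$,
\[
\PP(|Z_1|>x)\ge\kappa G(6x/5),\qquad \PP(|Z_1|>x,\,|Z_2|>y)\le G(\sqrt2\,x).
\]

For $\ell=2$, choose $\tau>0$ with $\EE\exp(|\xi|^{2\tau})<\infty$, and take $G(x)=\exp(-x^\tau)$. Then (AI2) holds with $1/\eta=(5\sqrt2/6)^\tau>1$. The tail comparison follows from Markov's inequality.

For $\ell=1$, put $m_r=\max\{r!,\EE|2\xi|^r\}$ and $G(x)=\min_{r=0,1,\dots}m_rx^{-r}$. This is a continuous positive survival function. A minimizing index $r(x)$ tends to infinity with $x$, so $G(\lambda x)/G(x)\le\lambda^{-r(x)}\to0$ for every $\lambda>1$. This gives (AI1). It also gives $\PP(|\xi|>x)\le G(2x)\le\kappa G(6x/5)$ for large $x$.
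\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Rescale so that $\|B\|=1$. If no column of $B$ has a single nonzero entry, then (\ref{key}) and (\ref{key2}) hold as before. No coordinate of $Z$ can then satisfy (H$\ell$), which is a contradiction. So some column has a single nonzero entry. Delete that column and the row of that entry. The remaining coordinates of $BZ$ are an invertible linear image of the remaining coordinates of $Z$, and induction on $d$ completes the proof.
\end{proof}

\subsection{Minimax rates}

The upper bound in Theorem \ref{thm2} rests on a deterministic lemma. Its constants do not depend on the relative scales of the coordinates.

\begin{lemma}\label{lem1}
There are $\delta_d>0$ and $K_d<\infty$ with the following property. Let $z_1,\dots,z_n\in\mathbb R^d$, put $M_j=\max_t|z_{tj}|$, and let $0<m_j\le\delta_dM_j$. Suppose that for each $t$ there is at most one $j$ with $|z_{tj}|>m_j$. Apply the algorithm of Section \ref{sec2} to these vectors. Then the coordinates can be relabelled so that, for all $r<q$,
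\[
M_q\le2M_r,\qquad |\widehat u_r\cdot e_q|+|\widehat u_q\cdot e_r|\le K_d\,\frac{\max_{l\ge q}m_l}{M_r}.
\]
\end{lemma}

\begin{proof}
Below, $K$ denotes constants depending only on $d$, and $\delta_d$ is sufficiently small. We show by induction on $r$ that the coordinates can be labelled so that
\begin{equation}\label{pivot}
|z_{t_jj}|\ge\tfrac12\max_{l\ge j}M_l,\qquad j\le r.
\end{equation}

Assume this for some $r<d$; for $r=0$ the matrices below are empty. For $j\le r$ we have $|z_{t_jj}|>m_j$, so $|z_{t_jl}|\le m_l$ for all $l\ne j$. Split the matrix with columns $z_{t_1},\dots,z_{t_r}$ into its first $r$ rows $P$ and its remaining rows $P'$. Then $P=D(I+N)$, where $D=\operatorname{diag}(z_{t_jj})$ and $|N_{ij}|\le2\delta_d$. Hence $|(P^{-1})_{ij}|\le4/M_j$. It follows that $V_r=\{(x,G_rx):x\in\mathbb R^r\}$, where $G_r=P'P^{-1}$ satisfies
\begin{equation}\label{graph}
|(G_r)_{lj}|\le4d\,m_l/M_j,\qquad j\le r<l.
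\end{equation}
By (\ref{pivot}), $M_l\le2M_j$ for these indices, so $\|G_r\|\le K\delta_d$.

Put $M^*=\max_{l>r}M_l$, and write $z_t=(x,y)$ with $x\in\mathbb R^r$. Since $|x_j|\le M_j$, inequality (\ref{graph}) gives $\|G_rx\|\le K\delta_dM^*$. At most one coordinate of $y$ exceeds $\delta_dM^*$ in absolute value, so $0\le\|y\|-\|y\|_\infty\le d\,\delta_dM^*$. The distance from $z_t$ to $V_r$ lies between $\|y-G_rx\|/(1+\|G_r\|)$ and $\|y-G_rx\|$. Therefore
\[
\big|\operatorname{dist}(z_t,V_r)-\|y\|_\infty\big|\le K\delta_dM^*.
\]
The day $t_{r+1}$ thus has $\|y\|_\infty\ge(1-2K\delta_d)M^*\ge M^*/2$. Give the label $r+1$ to a coordinate attaining this maximum. This proves (\ref{pivot}) up to $r=d$, and with it $M_q\le2M_r$ for $r<q$.

Finally, let $r<q$. Since $\widehat u_r$ is a unit vector in $V_r$,
\[
|\widehat u_r\cdot e_q|\le\sum_{j\le r}|(G_r)_{qj}|\le8d^2m_q/M_r.
\]
Since $\widehat u_q$ is a unit vector orthogonal to $(e_r,G_{q-1}e_r)\in V_{q-1}$,
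\[
|\widehat u_q\cdot e_r|\le\sum_{l\ge q}|(G_{q-1})_{lr}|\le4d^2\max_{l\ge q}m_l/M_r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Fix a large $K$. By (\ref{marg}), the inequalities
\[
U_j(n/K)/C\le\max_{t\le n}|Z_{tj}|\le CU_j(Kn),\qquad j=1,\dots,d,
\]
hold except with probability at most $d(e^{-K/C}+C/K)$. By (\ref{joint}), the probability that on some day two coordinates exceed their levels $CU_j((Kn)^\eta)$ is at most $d^2C/K$.

Put $z_t=O^\top\widehat R_t$. We use Assumption \ref{a2}, the growth bound on $U_j$, and the fact that $U_j(n^\eta)/U_j(n)\to0$. For large $n$ and with probability arbitrarily close to one, they show that Lemma \ref{lem1} applies with $M_j\asymp U_j(n)$ and $m_j\asymp U_j(n^\eta)$. The algorithm commutes with orthogonal maps, so the lemma bounds the entries of $O^\top\widehat O$.

Return to the original labels, and suppose that coordinate $i$ is selected before coordinate $j$. If $l$ is selected after $j$, then $U_l(n)=O(U_j(n))$. This implies $U_l(n^\eta)=O(U_j(n^\eta))$: for $l>j$ because $U_l\le U_j$, and for $l<j$ because $U_l/U_j$ is nondecreasing. Both entries belonging to the pair $\{i,j\}$ are therefore $O(U_j(n^\eta)/U_i(n))$.

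If $i<j$, this is $O(r_{ij}(n))$. If $i>j$, then $U_j(n)=O(U_i(n))$ and $U_j(n^\eta)=O(U_i(n^\eta))$ by the same argument, and the bound is again $O(r_{ij}(n))$. All these bounds tend to zero, so the matrix $\Pi$ in the definition of the loss exists.

\medskip
(ii) Let $i<j$; the argument applies to both $L_{ij}$ and $L_{ji}$. For large $N$, put $\epsilon=r_{ij}(N)$. Let $O_0=I$, and let $O_1$ be the rotation by $\epsilon$ in the plane of $e_i$ and $e_j$, with $O_1e_i=e_i\cos\epsilon+e_j\sin\epsilon$.

\emph{Construction.} Choose $p_0\in(0,1)$ with $\int_0^{p_0}U_1(1/v)^2dv\le1/4$. Define $x_l>0$ by
\[
x_l^2=N\int_0^{1/N}U_l(1/v)^2dv.
\]
Then $U_l(N)\le x_l\le C_0(1-2\bar\gamma)^{-1/2}U_l(N)$. Let $V$, $L$ and $\sigma$ be independent and uniform on $(0,1)$, $\{1,\dots,d\}$ and $\{-1,1\}$. For $h=0,1$, set
\begin{equation}\label{jump}
T_h=\begin{cases}
\sigma U_L(1/V)\,O_he_L,&L\in\{i,j\},\ V\le1/N,\\
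\sigma x_L\,O_{1-h}e_L,&L\in\{i,j\},\ 1/N<V\le2/N,\\
\sigma U_L(1/V)\,e_L\mathbf 1\{V\le p_0\},&\text{otherwise}.
\end{cases}
\end{equation}
The first two cases together contribute
\[
\frac1{dN}\sum_{l\in\{i,j\}}x_l^2\big(O_0e_le_l^\top O_0^\top+O_1e_le_l^\top O_1^\top\big)
\]
to $\Gamma=\EE T_hT_h^\top$. Thus $\Gamma$ does not depend on $h$, and its trace is at most $1/2$. Let $\xi$ be independent of $(V,L,\sigma)$ and uniform on the ball of radius $\sqrt{d+2}$, so that $\EE\xi\xi^\top=I$. Define
\[
R^h=T_h+(I-\Gamma)^{1/2}\xi,\qquad Z^h=O_h^\top R^h.
\]
Each $Z^h$ has a density, mean zero and identity covariance matrix.

\emph{Membership in $\mathcal P$.} Here $K$ denotes constants independent of $N$. On $\{V\le p_0\}$, the norm of $T_h$ lies between $U_L(1/V)$ and $KU_L(1/V)$. The vector $O_h^\top T_h$ is a multiple of $e_L$ unless $L\in\{i,j\}$ and $V>1/N$. In that case it lies in the plane of $e_i$ and $e_j$, at an angle at most $\epsilon$ from $\sigma e_L$. Since $r_{ij}$ is nonincreasing, for $V>1/N$ we have
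\[
\epsilon\,U_i(1/V)\le U_j(V^{-\eta})\le U_i(V^{-\eta}).
\]
As $\xi$ is bounded, it follows that in all cases
\begin{equation}\label{leak}
|Z^h_L|\le KU_L(1/V),\qquad |Z^h_l|\le KU_l(V^{-\eta})\quad\text{for }l\ne L.
\end{equation}
One coordinate can therefore exceed its level $KU_l(s)$ only if $V<1/s$, and two can do so only if $V<s^{-1/\eta}$. By the symmetry of $\xi$, we also have $\PP(|Z_l^h|>U_l(s)/3)\ge p_0/(2ds)$. Hence (\ref{marg}) and (\ref{joint}) hold for every sufficiently large $C$, uniformly in large $N$.

\emph{Conclusion.} Take $N=8n$, so that $\epsilon\ge r_{ij}(n)/(C_08^{\bar\gamma})$. Since $R^0=R^1$ on $\{V>2/N\}$, the two samples of size $n$ coincide with probability at least $3/4$.

Suppose that some $\widetilde O$ had $L_{ij}(\widetilde O,O_h)<\epsilon/4$ for both $h$. Distinct signed permutation matrices are at distance at least one, so the same $\Pi$ serves for both. The $j$th column $v$ of $\widetilde O\Pi$ would then satisfy
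\[
v_j\ge3/4,\qquad |v_i|<\epsilon/4,\qquad |v_i\cos\epsilon+v_j\sin\epsilon|<\epsilon/4,
\]
which is impossible for small $\epsilon$. The two probabilities of a loss of at least $\epsilon/4$ therefore sum to at least $3/4$.
\end{proof}

\subsection{Dynamic CoVaR}

We begin with a uniform approximation of tail probabilities. Let $u(R)$ denote the axis nearest to $R$, and put $\bar c=\sum_uc_u$. By (\ref{marg}), $\bar c$ is bounded away from zero and infinity. By (\ref{joint}),
\begin{equation}\label{second}
\PP(Z^{(2)}>x)\le Kx^{-1/(\eta\gamma)},\qquad x>0.
\end{equation}
The constants in (\ref{second}) and in the next lemma depend only on $d$, $\gamma$, $\eta$, $\beta$, $C$ and $\psi_0$.

\begin{lemma}\label{lem2}
Let Assumption \ref{a3} hold, and let $a$ and $b$ be unit vectors with $\Delta=\Delta(a)>0$.

(a) As $s\to\infty$, $\ s\,\PP(\|R\|>s^\gamma,\ u(R)=u)=c_u+O(s^{-\beta})$.

(b) As $s\to\infty$, uniformly in $a$, $b$ and $|v|\le\Delta s^\gamma/4$,
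\[
s\,\PP(a\cdot R>v,\ b\cdot R>s^\gamma)=\Psi(a,b)+O\big(s^{-\beta}+s^{1-1/\eta}\Delta^{-1/(\eta\gamma)}\big).
\]

(c) Put $\zeta=p^{2\beta}+p^{2(1/\eta-1)}\Delta^{-1/(\eta\gamma)}$. If $\Psi(a,b)\ge\psi_0$, and $\zeta$ and $p^\gamma/\Delta$ are sufficiently small, then
\[
\CoVaR_{a,b}(p)=(\Psi(a,b)/p^2)^\gamma\,(1+O(\zeta)).
\]
\end{lemma}

\begin{proof}
Write $R=\varrho\,u(R)+w$, where $\varrho=\max_j|Z_j|$ and $\|w\|\le\sqrt d\,Z^{(2)}$. For $0<\theta\le1/4$, let $E=\{\sqrt d\,Z^{(2)}>\theta s^\gamma\}$. By (\ref{second}), $\PP(E)=O(\theta^{-1/(\eta\gamma)}s^{-1/\eta})$. For $\theta=\theta_0=s^{-(1-\eta)\gamma/2}$, both $\theta$ and $s\PP(E)=O(s^{-(1-\eta)/(2\eta)})$ are $O(s^{-\beta})$. Outside $E$, the inequality $u\cdot R>(1-\theta)s^\gamma$ forces $u(R)=u$.

(a) Take $\theta=\theta_0$. Outside $E$, the event in question contains $\{u\cdot R>s^\gamma\}$ and is contained in $\{u\cdot R>(1-\theta)s^\gamma\}$. Now apply Assumption \ref{a3}.

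(b) Take $\theta=\min(\theta_0,\Delta/4)$. Outside $E$, the inequality $b\cdot R>s^\gamma$ implies $\varrho>3s^\gamma/4$, and hence
\[
|\varrho\,a\cdot u(R)|>3\Delta s^\gamma/4>|a\cdot w|+|v|.
\]
In that case $a\cdot R>v$ holds exactly when $a\cdot u(R)>0$. So outside $E$ the event in (b) lies between the two disjoint unions
\[
\bigcup_{u:\ a\cdot u>0,\ b\cdot u>0}\big\{(b\cdot u)(u\cdot R)>(1\pm\theta)s^\gamma\big\}.
\]
Since $b\cdot u\le1$, Assumption \ref{a3} shows that the term indexed by $u$ has probability $s^{-1}\{c_u(b\cdot u)^{1/\gamma}+O(\theta+s^{-\beta})\}$. Summing and allowing for $E$ proves (b).

(c) Since $|a\cdot R|\le\|Z\|$, we have $|\VaR_{a\cdot R}(p)|=O(p^{-\gamma})$. Part (b) therefore applies with $v=\VaR_{a\cdot R}(p)$ and $s=\Psi(a,b)p^{-2}(1\pm K\zeta)$. For a sufficiently large constant $K$, the two resulting probabilities lie on opposite sides of $p^2$.
\end{proof}

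\begin{proof}[Proof of Proposition \ref{prop3}]
Part (i) follows from Lemma \ref{lem2}(c).

For (ii), the function $c$ in (\ref{LT}) is monotone and homogeneous, and hence continuous on $(0,\infty)^2$. Together with the marginal asymptotics, this gives convergence of $y^{1/(\eta\gamma)}\PP(Z_1>yz_1,Z_2>yz_2)$ for all $z_1,z_2>0$. Vague convergence follows. The limit $\nu$ is homogeneous, so it gives no mass to a line that misses the origin.

For small $|\epsilon|$, the set $E_\epsilon=\{r:a\cdot r>\epsilon,\ b\cdot r>1\}$ is bounded away from the origin and lies in a fixed closed subcone of the quadrant containing no axis. By (\ref{second}), its part outside the ball of radius $M$ has normalized probability $O(M^{-1/(\eta\gamma)})$, uniformly in $y$. Therefore $y^{1/(\eta\gamma)}\PP(R/y\in E_\epsilon)\to\nu(E_\epsilon)$. Moreover $\nu(E_\epsilon)\to\nu_{a,b}$ as $\epsilon\to0$. By monotonicity,
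\[
\PP(a\cdot R>v,\ b\cdot R>y)\sim\nu_{a,b}\,y^{-1/(\eta\gamma)}\qquad\text{whenever }y\to\infty\text{ and }v/y\to0.
\]
For $y\asymp p^{-2\eta\gamma}$ this applies both to $v=0$ and to $v=\VaR_{a\cdot R}(p)=O(p^{-\gamma})$, since $\eta>1/2$. Inverting gives the two equivalences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{The norms.} By Lemma \ref{lem2}(a) and the probability integral transform, there are independent standard Pareto variables $\xi_t$ such that $\|R_t\|=(\bar c\,\xi_t)^\gamma(1+O(\xi_t^{-\beta}))$. Their decreasing order statistics satisfy $\xi_{(k+1)}=(n/k)(1+O_\PP(k^{-1/2}))$. Replacing $R_t$ by $\widehat R_t$ changes all ordered norms by $O_\PP(1)$. Since $\beta\le\gamma$, Assumption \ref{a4} gives
\[
\max_{i\le k+1}\big|\log\widehat\varrho_i-\gamma\log(\bar c\,\xi_{(i)})\big|=O_\PP((k/n)^\beta)=o_\PP(k^{-1/2}).
\]
The sum $\sum_{i\le k}\log(\xi_{(i)}/\xi_{(k+1)})$ is distributed as a sum of $k$ independent standard exponential variables. With $x_n=(\bar c\,n/k)^\gamma$, we obtain
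\begin{equation}\label{hill}
\sqrt k(\widehat\gamma-\gamma)\stackrel d\to\mathcal N(0,\gamma^2),\qquad \widehat\varrho_{k+1}=x_n(1+O_\PP(k^{-1/2})).
\end{equation}

\emph{The axes.} By Theorem \ref{thm2}, the estimated and true axes can be matched so that $\|\widehat u-u\|=O_\PP(\varepsilon_n)$. This is both $o_\PP(k^{-1/2})$ and $o_\PP(\Delta_n)$. With probability tending to one, $a\cdot\widehat u$ and $a\cdot u$ therefore have the same sign for all $u$ and all $(a,b)\in\mathcal D_n$.

\emph{The counts.} By (\ref{hill}) and Assumption \ref{a2}, the set of the $k$ selected days lies between the two sets $\{t:\|R_t\|>x_n(1\pm K/\sqrt k)\}$, with probability arbitrarily close to one when $K$ is large. In either set, the number of days with $u(R_t)=u$ is binomial. By Lemma \ref{lem2}(a), its mean is $kc_u/\bar c+O(\sqrt k)$.

With probability tending to one, every selected day with $\sqrt d\,Z_t^{(2)}\le x_n/10$ is assigned to the estimate of $u(R_t)$. By (\ref{second}), the number of days violating this inequality is $O_\PP(k(k/n)^{1/\eta-1})$. This is $o_\PP(\sqrt k)$ because $1/\eta-1\ge\beta$. Hence
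\[
N_{\widehat u}=kc_u/\bar c+O_\PP(\sqrt k).
\]

\emph{The forecast.} The map $(x,g)\mapsto x_+^{1/g}$ is Lipschitz for $|x|\le1$ and $g$ near $\gamma$. The sum in (\ref{est}) thus equals $k\bar c^{-1}\Psi(a,b)(1+O_\PP(k^{-1/2}))$, uniformly on $\mathcal D_n$. By (\ref{hill}),
\[
\log\widehat{\CoVaR}_{a,b}(p)=\gamma\log(\Psi(a,b)/p^2)+(\widehat\gamma-\gamma)\lambda_n+O_\PP(k^{-1/2}).
\]
Since $\eta\ge1/2$, we have $p^\gamma/\varepsilon_n\le(np^2)^{\gamma/2}\to0$. Lemma \ref{lem2}(c) therefore applies on $\mathcal D_n$, with
\begin{equation}\label{zeta}
\zeta=p^{2\beta}+(np^2)^{1/\eta-1}\big(\varepsilon_n/\Delta(a)\big)^{1/(\eta\gamma)}.
\end{equation}
This is $o(k^{-1/2})+o((np^2)^{1/\eta-1})$ uniformly, which proves (\ref{expansion}). The other claims follow from (\ref{hill}), since $\lambda_n\to\infty$ and $\lambda_n/\sqrt k\to0$. Apart from Assumption \ref{a2}, all bounds depend on the model only through the fixed constants.
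\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Use the construction (\ref{jump}) with $d=2$ and $U_1(s)=U_2(s)=s^\gamma$, but omit its second case. The matrix $\Gamma$ still does not depend on $h$, because $\sum_lO_he_le_l^\top O_h^\top=I$. Take $N=\kappa n$, with $\kappa>0$ so small that $\epsilon=N^{-(1-\eta)\gamma}\ge4\Delta_n$.

The argument for (\ref{leak}) shows that both laws belong to $\mathcal P$, and that
\[
Z^h=\sigma V^{-\gamma}e_L+O(V^{-\eta\gamma})
\]
with a constant independent of $n$. Consequently
\[
\PP(\pm Z^h_l>s^\gamma)=\frac{1+O(s^{-(1-\eta)\gamma})}{4s}+O(s^{-1/\eta}).
\]
Assumption \ref{a3} thus holds in both models, with $c_u=1/4$.

Let $a_n=(\cos(\epsilon/2),\sin(\epsilon/2))$ and $b=(1,1)/\sqrt2$. In both models $\Delta(a_n)=\sin(\epsilon/2)\ge\Delta_n$ for large $n$. However, $a_n\cdot O_0e_2>0$, whereas $a_n\cdot O_1e_2<0$. Two axes therefore contribute to $\Psi(a_n,b)$ when $h=0$, and one contributes when $h=1$. Each contribution tends to $2^{-2-1/(2\gamma)}$, and we take $\psi_0$ below this number.

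By (\ref{zeta}) and $np^2\to0$, Lemma \ref{lem2}(c) applies in both models with $\zeta\to0$. The ratio of the two CoVaR values tends to $2^\gamma$. Since $\gamma\log2>\gamma/2$, for large $n$ no number is within logarithmic distance $\gamma/4$ of both. The two samples coincide with probability at least $(1-1/N)^n\to e^{-1/\kappa}$. The lower limit in the theorem is therefore at least $e^{-1/\kappa}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
\emph{Numbers of visits.} Consider a division into $M$ squares and an integer $m$ with $Mm=o(n)$. Both of our divisions are of this kind, with $m=n_1$ and $m=n_2$. Call day $t$ early if fewer than $m$ of $S_1,\dots,S_{t-1}$ lie in the square of $S_t$. There are at most $Mm$ early days. By stationarity, the probability that day $t$ is early is nonincreasing in $t$. Day $n+1$ is therefore early with probability at most $Mm/(n+1)\to0$.

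Whether day $t$ is early is determined by $\mathcal F_{t-1}$, of which $Z_t$ is independent. For every $\delta>0$,
\[
\PP(t^*\text{ is early})\le\PP\Big(\max_{t\le n}|Z_t|\le\delta n^\gamma\Big)+Mm\,\PP(|Z|>\delta n^\gamma).
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that this probability tends to zero. All required squares thus have enough visits, with probability tending to one.

The visits to a fixed square are predictable. By optional skipping, the shocks at these visits are independent copies of $Z$. If there are too few visits, we complete this sequence with further independent copies.

\emph{The axes.} Put $m_0=\EE[(Z/|Z|)^4\mathbf 1\{|Z|>\log n\}]$. By (\ref{marg}) and (\ref{second}), the conditional law of $(Z/|Z|)^4$ given $|Z|>x$ concentrates at $1$ as $x\to\infty$. Hence $|m_0|\ge\kappa(\log n)^{-1/\gamma}$ for some $\kappa>0$ and all large $n$.

On each fine square, $\vartheta$ varies by $O(n^{-1/4})$. Hoeffding's inequality and a union bound give
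\[
\widehat m(s)=e^{4\mathrm i\vartheta(s)}m_0+O_\PP(n^{-1/4}\log n),
\]
uniformly over the squares with at least $n_1$ visits. Since $(1-\eta)\gamma<1/4$, the relative error is $o_\PP(\varepsilon_n)$. Theorem \ref{thm2}, applied to $Z_1,\dots,Z_n$, gives $(Z_{t^*}/|Z_{t^*}|)^4=1+O_\PP(\varepsilon_n)$. Expression (\ref{transport}) therefore equals $e^{4\mathrm i\vartheta(S_{n+1})}(1+O_\PP(\varepsilon_n))$. This proves the claim about the axes.

\emph{The forecast.} Since $|R_t|=|Z_t|$, relation (\ref{hill}) is unchanged. For a fixed coarse square, count those of its first $n_2$ visits on which $|Z_t|>x_n(1\pm K/\sqrt k)$ and the signed shock corresponding to $u$ is the largest. This count is binomial with mean $(n_2/n)(kc_u/\bar c+O(\sqrt k))$. By Chebyshev's inequality, the largest deviation from the mean over the $g_n^2$ squares is $O_\PP(g_n\sqrt{kn_2/n})$.

On the coarse square containing $S_{n+1}$, the rotation differs from that of day $n+1$ by $O(1/g_n)=o(1)$. As in the proof of Theorem \ref{thm3}, only $o_\PP(\sqrt k)$ of the selected days in this square are assigned wrongly. After multiplication by $n/n_2$, we obtain
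\[
N_{\widehat u}=kc_u/\bar c+O_\PP(g_n^3\sqrt k).
\]
Since $g_n^3=o(\lambda_n)$ and Lemma \ref{lem2} is uniform in the rotation, the last step of the proof of Theorem \ref{thm3} gives the result.
\end{proof}

\end{document}
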